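\documentclass[conference,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,algorithm,algorithmic,cite}
\newtheorem{assumption}{Assumption}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newcommand{\wn}[1]{[\![#1]\!]}
\allowdisplaybreaks
\begin{document}

\title{Exact Convergence and Tight Round Complexity of Decentralized Swarm Learning with Loss-Dependent Mixing}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Edge devices with heterogeneous data can collaborate by scoring their neighbors' models and averaging them with softmax weights. Consensus-based decentralized distributed swarm learning (CD-DSL) follows this rule. However, its known guarantee has a permanent error proportional to the data heterogeneity, and it assumes that the learned weights keep mixing well. This paper removes both the error and the assumption. From a common initial model, with small constant swarm coefficients, the mean squared gradient norm of every device decays as $\mathcal O(T^{-2/3})$ on any strongly connected network and at any temperature $\tau$. A lower bound shows that no step-size schedule does better in the worst case. At low temperature, the number of rounds needed to reach a small gradient norm $\epsilon$ is $\Theta(m\sigma^3\Delta/(\tau\epsilon^3))$, where $m$ is the mixing time of the network, $\sigma$ the heterogeneity and $\Delta$ the initial gap. We then break this barrier with a local correction that keeps the softmax weights and sends no extra message. The corrected method has rate $\mathcal O(1/T)$, and the gradients at its last iterates vanish with a constant step size.
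\end{abstract}
\begin{IEEEkeywords}
Heterogeneous data, distributed swarm learning, adaptive mixing weights, non-convex optimization, convergence analysis, lower bounds.
\end{IEEEkeywords}

\section{Introduction}
Decentralized learning lets edge devices train a shared model by exchanging parameters with their neighbors. When the mixing weights are prescribed, the cost of heterogeneous data is well understood. After $T$ rounds, decentralized gradient descent reaches squared gradient norm $\mathcal O(T^{-2/3})$ on smooth non-convex problems~\cite{koloskova,duwai1}, and corrections such as EXTRA~\cite{extra} remove the bias of a constant step size.

Weights that change during training are harder to handle, because each receiver normalizes its own weights and no fixed average is preserved. Push--Pull attains $\mathcal O(1/T)$ over changing weights, with a second transmitted vector and a bound exponential in the number of devices~\cite{fab}. The method of~\cite{pulm} attains this rate up to a logarithm by adding one coordinate per device to each message. Both allow changing graphs, but both assume that the positive weights are bounded below. State-dependent links were studied for convex problems in~\cite{lobel}. For learned weights and non-convex losses, Du and Wai~\cite{duwai2} recently proved the rate $\mathcal O(T^{-2/3}\log T)$. Their weights change slowly and keep a uniform spectral gap by design, and their analysis assumes bounded gradients and iterates.

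Another line of work weights a model by the exponential of its negative loss. This rule underlies consensus-based optimization~\cite{cbo} and its clustered federated version~\cite{fedcbo}. The networked version in~\cite{coc} applies it inside each node and mixes the nodes with a fixed matrix. The closest work to this paper is that of Yao \emph{et al.}~\cite{yao}, whose CD-DSL uses the rule as the mixing matrix itself and adds particle swarm terms. Their Theorem~1 bounds the mean squared gradient norm by a decaying term, a constant $3\sigma^2$, and terms in the consensus error and the swarm perturbation. However, it assumes a uniform spectral gap for the learned matrices and a bound on the perturbation along the trajectory. It also uses a recursion for the average model that requires doubly stochastic weights, which softmax weights generally are not.

This paper analyzes the feedback between models and weights directly. The contributions are the following.
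\begin{enumerate}
\item We bound the accumulated effect of softmax weighting by a quantity that does not grow with the number of rounds (Lemma~\ref{lem:gibbs}). No assumption on the learned matrices is needed.
\item We prove that CD-DSL has no heterogeneity floor (Theorem~\ref{thm:main}). This gives the rate $\mathcal O(T^{-2/3})$ for all devices at once, with no logarithm and no global gradient bound, as well as last-iterate convergence.
\item We give a corrected method with the same messages and rate $\mathcal O(1/T)$. The bound is linear in the mixing time and has no other dependence on the number of devices (Theorem~\ref{thm:corr}).
\item We prove a lower bound for CD-DSL under every step-size schedule, which matches our upper bound up to an absolute constant at low temperature (Theorem~\ref{thm:low}). We also show that the floor is real once our temperature condition on the step size is violated by a large enough factor (Theorem~\ref{thm:split}).
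\end{enumerate}

\noindent\emph{Notations:} For a tuple $x=(x_1,\dots,x_K)$ of vectors or scalars, $\|x\|=\max_i\|x_i\|$, where $\|x_i\|$ is the Euclidean norm. We write $|x|=(\|x_i\|)_i\in\mathbb R^K$. Squares and inequalities in $\mathbb R^K$ are entrywise. A matrix acts by $(Ax)_i=\sum_ja_{ij}x_j$, and a single vector is identified with the constant tuple. The letter $C$ denotes absolute constants that may change from line to line.

\section{CD-DSL with Loss-Dependent Mixing}
This section states the learning problem, studies the mixing rule, and presents CD-DSL together with its corrected version.

\subsection{Problem Formulation}
Consider $K$ devices on a strongly connected directed graph with self-loops. Fix a row-stochastic \emph{base matrix} $A$ with $a_{ij}>0$ exactly when device $i$ hears device $j$. In~\cite{yao} each row is uniform on the neighborhood. Let $\pi$ be the stationary distribution of $A$, and define the mixing time
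\[
m=\min\Big\{t\ge1:\ \max_i\sum_j|(A^t)_{ij}-\pi_j|\le\tfrac12\Big\}.
\]
Put $\bar x=\sum_i\pi_ix_i$ and $x^\perp=x-\bar x$. Then $A$ preserves $\bar x$, and
\begin{equation}\label{eq:mix}
\|Ax\|\le\|x\|,\qquad\|x^\perp\|\le2\|x\|,\qquad\|A^tx^\perp\|\le2^{-\lfloor t/m\rfloor}\|x^\perp\|.
\end{equation}

Device $i$ holds a loss $f_i:\mathbb R^N\to\mathbb R$, and the objective is $F=\sum_i\pi_if_i$. This is the plain average when $A$ is doubly stochastic. For a general $A$, the plain average of losses $\ell_i$ is obtained by the usual rescaling $f_i=\ell_i/(K\pi_i)$~\cite{mai}. We write $g(x)=(\nabla f_i(x_i))_i$.

\begin{assumption}\label{as:1}
Each $\nabla f_i$ is $L$-Lipschitz. All devices start at the same model $w^0$, and $F(w^0)-\inf F\le\Delta$ for some $\Delta\in(0,\infty)$.
\end{assumption}
\begin{assumption}\label{as:2}
There are $B\in(0,\infty]$ and $\sigma>0$ such that, on $\Omega=\{w:F(w)\le F(w^0)+B\}$, the gradient $\nabla F$ is bounded and $\|\nabla f_i-\nabla F\|\le\sigma$ for every $i$.
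\end{assumption}
With $B=\infty$ these are the usual bounded gradient and bounded dissimilarity conditions, the latter taken device by device. With $B=\Delta$ the bound $\|\nabla F\|\le2\sqrt{L\Delta}$ is automatic, since $\|\nabla F\|^2\le2L(F-\inf F)$. If moreover every $f_i$ is bounded below, then every $f_i$ is bounded on $\Omega$, and the same inequality for $f_i$ shows that a finite $\sigma$ exists.

\subsection{Softmax Consensus}
Given models $x$ and a temperature $\tau>0$, the mixing matrix $P(x)$ has entries
\begin{equation}\label{eq:P}
p_{ij}(x)=\frac{a_{ij}e^{-f_i(x_j)/\tau}}{\sum_la_{il}e^{-f_i(x_l)/\tau}}.
\end{equation}
For uniform rows of $A$ this is the rule of~\cite{yao}, with the indices transposed. For a finite sequence of tuples $d=(d_0,\dots,d_{n-1})$, define the norm
\[
\Phi(d)=\max_{1\le t\le n}\Big\|\sum_{s<t}A^{t-1-s}|d_s|\Big\|\le\sum_{s<n}\|d_s\|.
\]
It bounds $\|\sum_{s<t}A^{t-1-s}d_s\|$, and hence also $\|\sum_{s<t}\bar d_s\|$.

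The next lemma is the main tool. Its proof is a discrete form of the energy estimate for quadratic backward stochastic differential equations with small data~\cite{tevzadze}.

\begin{lemma}[Accumulated softmax drift]\label{lem:gibbs}
Let $x_{t+1}=P(x_t)x_t+d_t$ for $0\le t<n$, and put $r_t=(P(x_t)-A)x_t$. Suppose that every $f_i$ is $\Lambda$-Lipschitz on the closed ball of radius $2S$ about $z\in\mathbb R^N$, and that
\[
\|x_0-z\|+\Phi(d)\le S,\qquad16\Lambda S\le\tau.
\]
Then $\|x_t-z\|\le2S$ for all $t\le n$, and $\Phi(r)\le16\Lambda S^2/\tau$.
\end{lemma}
\begin{proof}
Put $y_t=x_t-z$. By induction on $n$, we may assume that $\|y_t\|\le2S$ for $t<n$. Fix such a $t$ and a device $i$, and let $\omega_j=e^{-f_i(x_{j,t})/\tau}$ and $Z=\sum_ja_{ij}\omega_j$. Then
\[
r_{i,t}=\frac1{2Z}\sum_{j,l}a_{ij}a_{il}(\omega_j-\omega_l)(y_{j,t}-y_{l,t}).
\]
We have $|\omega_j-\omega_l|\le\omega_{\max}\Lambda\|y_{j,t}-y_{l,t}\|/\tau$ and $\omega_{\max}/Z\le e^{4\Lambda S/\tau}\le2$. The variance identity gives
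\begin{equation}\label{eq:var}
|r_t|\le\frac{2\Lambda}\tau\big(A|y_t|^2-|Ay_t|^2\big).
\end{equation}
For $t\le n-2$, the identity $Ay_t=y_{t+1}-r_t-d_t$ gives $|Ay_t|^2\ge|y_{t+1}|^2-4S(|r_t|+|d_t|)$. For $t=n-1$ we use $|Ay_t|^2\ge0$. Multiply \eqref{eq:var} by $A^{n-1-t}$ and sum over $t$. The squares telescope, so $R=\|\sum_{t<n}A^{n-1-t}|r_t|\|$ satisfies
\[
R\le\frac{2\Lambda}\tau\big(\|y_0\|^2+4S\Phi(d)+4SR\big)\le\frac{8\Lambda S^2}\tau+\frac R2.
\]
Thus $R\le16\Lambda S^2/\tau\le S$. Unrolling $y_{t+1}=Ay_t+r_t+d_t$ gives $\|y_n\|\le\|y_0\|+\Phi(d)+R\le2S$, which completes the induction.
\end{proof}
Bounding each $r_t$ separately would lose a factor $n$, and therefore a factor $m$ in the temperature terms below.

\subsection{CD-DSL Algorithm and Its Correction}
Let $v_t=w_t-w_{t-1}$ and $v_0=0$. With learning rate $\hat\alpha_t$, the update analyzed in~\cite{yao} is
\begin{equation}\label{eq:orig}
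w_{i,t+1}=(1+c_2)\sum_jp_{ij}(w_t)w_{j,t}-c_2w_{i,t}-\hat\alpha_t\nabla f_i(w_{i,t})+(c_0-c_1\mathbb I_{i,t})v_{i,t},
\end{equation}
where $\mathbb I_{i,t}\in\{0,1\}$ compares the last two local losses. We omit the push-sum scalars of~\cite{yao}. They start at one and are averaged with weights that sum to one, so they never change.

Split time into blocks $I_k=\{kH,\dots,(k+1)H-1\}$ of length $H=16m$. We study the recursion
\begin{equation}\label{eq:rec}
w_{t+1}=w_t+u_t+\xi_t,\qquad u_t=P(w_t)w_t-w_t-\alpha_t\big(g(w_t)-s_k\big),\qquad t\in I_k.
\end{equation}
CD-DSL has $s_k=0$. \emph{Corrected CD-DSL} has a constant step $\alpha$, starts with $s_0=0$, and sets
\begin{equation}\label{eq:s}
s_{k+1}=s_k+\frac1{\alpha H}\sum_{t\in I_k}(Aw_t-w_t).
\end{equation}
This is a blockwise form of the accumulated disagreement used in EXTRA~\cite{extra}. It is computed with $A$ rather than $P$, so that $\bar s_k=0$ for all $k$.

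\begin{assumption}\label{as:3}
There are $\mu,\beta\ge0$ such that $\|\xi_t\|\le\mu(\|u_t\|+\|v_t\|)+\beta\alpha_t$ for all $t$.
\end{assumption}
Update \eqref{eq:orig} satisfies this assumption with $\beta=0$. Indeed, for a constant $c_2>-1$, put $\alpha_t=\hat\alpha_t/(1+c_2)$. Then
\begin{equation}\label{eq:xi}
\xi_{i,t}=c_2u_{i,t}+(c_0-c_1\mathbb I_{i,t})v_{i,t},
\end{equation}
so any $\mu\ge\max\{|c_2|,|c_0|+|c_1|\}$ works. Here $c_0$ and $c_1$ may be random and may vary with $i$ and $t$. Alternatively, $\mu=0$ and $\alpha_t=\hat\alpha_t$ give the trajectory hypothesis of~\cite[Corollary~1]{yao}, with arbitrary coefficients.

\subsection{Algorithm Implementation}
Algorithm~\ref{alg} lists both methods. Each device broadcasts only its model. The correction uses models that have already been received, and an upper bound on the mixing time may be used in place of $m$.

\begin{algorithm}[!htb]
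\caption{CD-DSL and corrected CD-DSL at device $i$}\label{alg}
\begin{algorithmic}[1]
\STATE set $w_{i,0}=w^0$ and $v_{i,0}=s_{i,0}=0$;
\FOR{each block $k=0,1,\dots$}
\FOR{each round $t\in I_k$}
\STATE broadcast $w_{i,t}$ and receive the in-neighbors' models;
\STATE compute the weights \eqref{eq:P} and update the model by \eqref{eq:rec} and \eqref{eq:xi};
\ENDFOR
\STATE set $s_{i,k+1}=0$ for CD-DSL, or apply \eqref{eq:s} for corrected CD-DSL;
\ENDFOR
\end{algorithmic}
\end{algorithm}

\section{Theoretical Analysis}
Assumptions~\ref{as:1}--\ref{as:3} hold throughout this section. Define
\[
G=\sigma+\beta+\sup_\Omega\|\nabla F\|,\qquad L_\tau=L+\frac{\sigma^2}\tau,\qquad Q_t=\max_i\|\nabla F(w_{i,t})\|^2.
\]
The steps are positive and nonincreasing, and they satisfy
\begin{equation}\label{eq:step}
\alpha_{t+H}\ge\alpha_t/2,\qquad m\alpha_0\Big(L+\frac{G^2}\tau\Big)\le\kappa,\qquad m\mu\le\kappa.
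\end{equation}
Here $\kappa>0$ is an absolute constant, small enough for the finitely many inequalities in which its size is used. In the proofs of the lemma and the theorems, $C$ does not depend on $\kappa$, and $\mathcal O(\kappa)$ means at most $C\kappa$. Except in Corollary~\ref{cor:sto}, all statements hold for every realization of the coefficients.

Write $\eta_k=H\alpha_{kH}$, $z_k=\bar w_{kH}$, $\gamma_k=\|\nabla F(z_k)\|$ and $q_k=g(z_k)-s_k$, so that $\bar q_k=\nabla F(z_k)$. Let $M=H^{-1}\sum_{j<H}A^j$ and $\|x\|_*=\|M|x|\|$. Then
\begin{equation}\label{eq:star}
\|Mx\|\le\|x\|_*\le\|x\|\le H\|x\|_*,\qquad\|x^\perp\|_*\le2\|x\|_*,\qquad\|Mx^\perp\|\le\tfrac18\|x^\perp\|.
\end{equation}
These follow from $M\ge I/H$, $\pi^\top M=\pi^\top$ and \eqref{eq:mix}. We also use the standard consequence of smoothness that, for $0<\eta\le1/L$,
\begin{equation}\label{eq:desc}
F(z-\eta\nabla F(z)+e)\le F(z)-\frac\eta2\|\nabla F(z)\|^2+\frac{\|e\|^2}{2\eta}.
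\end{equation}

\begin{lemma}[One block]\label{lem:block}
Let $S>0$ and $\Lambda=\|g(z_k)\|+2LS$. Suppose that
\[
\|w_{kH}^\perp\|+\eta_k\|q_k\|_*+\eta_k\beta\le S/2,\qquad\|v_{kH}\|\le16S,\qquad16\Lambda S\le\tau.
\]
Then $\|w_t-z_k\|\le2S$ for $kH\le t\le(k+1)H$. Moreover, on $I_k$,
\begin{equation}\label{eq:lin}
w_{t+1}=Aw_t-\alpha_tq_k+e_t+\xi_t,
\end{equation}
where $\Phi((e_t)_{t\in I_k})\le16\Lambda S^2/\tau+2\eta_kLS$ and $\sum_{t\in I_k}\|\xi_t\|\le\eta_k\beta+21\mu HS$.
\end{lemma}
\begin{proof}
Suppose that the bound $2S$ holds up to some round of $I_k$. For all $t\in I_k$ up to that round, $\|g(w_t)-g(z_k)\|\le2LS$ and $\|v_t\|\le16S$. By \eqref{eq:star}, $\alpha_t\|q_k\|\le\eta_k\|q_k\|_*\le S/2$. Hence $\|u_t\|\le4S+S/2+2\alpha_tLS\le5S$, and $\|\xi_t\|\le21\mu S+\beta\alpha_t$. The inputs $d_t=\xi_t-\alpha_t(g(w_t)-s_k)$ of these rounds therefore satisfy
\[
\|w_{kH}^\perp\|+\Phi(d)\le S/2+(2\eta_kL+21\mu H)S\le S.
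\]
Lemma~\ref{lem:gibbs} extends the bound $2S$ to the next round, and so to the whole block. It also gives the stated bound for $e_t=r_t-\alpha_t(g(w_t)-g(z_k))$.
\end{proof}

\begin{theorem}[Exact ergodic convergence and consensus]\label{thm:main}
There is an absolute constant $C_0$ with the following property. Run CD-DSL under \eqref{eq:step} for $T$ rounds, where $T$ is a multiple of $H$, and suppose that
\[
\mathcal E_T\triangleq m^2\sigma^2L_\tau^2\sum_{t<T}\alpha_t^3+\beta^2\sum_{t<T}\alpha_t+m\alpha_0\sigma^2\le B/C_0.
\]
Then $\|w_t^\perp\|\le CmG\alpha_t$ for all $t<T$, and
\begin{equation}\label{eq:main}
\frac{\sum_{t<T}\alpha_tQ_t}{\sum_{t<T}\alpha_t}\le\frac{C(\Delta+\mathcal E_T)}{\sum_{t<T}\alpha_t}.
\end{equation}
\end{theorem}
\begin{proof}
Let $1\le n\le T/H$ and suppose that $z_0,\dots,z_{n-1}\in\Omega$, which is true for $n=1$. We analyze the blocks $k<n$ and show that $z_n\in\Omega$.

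\emph{Step 1: consensus.} Put $\Gamma_k=\sigma+\beta+\gamma_k$ and $S_k=48\eta_k\Gamma_k$. Note that $\Gamma_k\le G$ for $k<n$. We claim that
\begin{equation}\label{eq:inv}
\|w_{kH}^\perp\|\le S_k/4,\qquad\|v_{kH}\|\le16S_k.
\end{equation}
This holds for $k=0$. If it holds for some $k<n$, then Lemma~\ref{lem:block} applies with $S=S_k$, because $\|q_k\|_*+\beta\le\Gamma_k$, $\Lambda\le2\Gamma_k$ and $\Lambda S_k/\tau=\mathcal O(\kappa)$. On this block it gives
\begin{equation}\label{eq:e}
\Phi(e)\le C\eta_k^2\Gamma_k(L+\Gamma_k^2/\tau)\le\mathcal O(\kappa)\eta_k\Gamma_k.
\end{equation}
Unrolling \eqref{eq:lin} and using \eqref{eq:mix} and $\|q_k^\perp\|\le\sigma$, we obtain
\[
\|w_{(k+1)H}^\perp\|\le2^{-16}S_k/4+\eta_k\sigma+2\eta_k\beta+\mathcal O(\kappa)\eta_k\Gamma_k\le3\eta_k\Gamma_k=S_k/16.
\]
Also $\|v_{(k+1)H}\|\le4S_k$. Since $|\gamma_{k+1}-\gamma_k|\le2LS_k\le\Gamma_k/2$ and $\eta_{k+1}\ge\eta_k/2$, we have $S_{k+1}\ge S_k/4$. This proves \eqref{eq:inv} for $k+1$.

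Put $b_k=\eta_k\sigma L_\tau+\beta$. Using $\Gamma_k\le2\max\{\sigma,\beta+\gamma_k\}$ and \eqref{eq:step} in \eqref{eq:e}, we get
\begin{equation}\label{eq:e2}
\Phi(e)\le C\eta_k(b_k+\kappa\gamma_k).
\end{equation}

\emph{Step 2: swarm terms.} The bound on $\xi_t$ in Lemma~\ref{lem:block} would leave an error proportional to $\sigma$. To improve it, we subtract the steady disagreement caused by the data. Let $\psi(z)=\sum_{j\ge0}A^jg(z)^\perp$. This tuple has mean zero and solves $(I-A)\psi(z)=g(z)^\perp$. By \eqref{eq:mix}, $\psi$ is $4mL$-Lipschitz and $\|\psi(z)\|\le2m\sigma$ on $\Omega$.

For $kH\le t\le(k+1)H$, define $y_t^k=w_t-z_k+\alpha_{kH}\psi(z_k)$. Then \eqref{eq:lin} becomes
\[
y_{t+1}^k=Ay_t^k+(\alpha_{kH}-\alpha_t)g(z_k)^\perp-\alpha_t\nabla F(z_k)+e_t+\xi_t.
\]
Set
\[
Y_k=\max_t\|y_t^k\|,\qquad E_k=\Phi((e_t)_{t\in I_k})+\sum_{t\in I_k}\|\xi_t\|,\qquad J_k=(\eta_k-\eta_{k+1})\sigma+\eta_k\gamma_k+E_k.
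\]
Then $\|y_t^k-A^{t-kH}y_{kH}^k\|\le J_k$, and $y_{kH}^k$ has mean zero. At $t'=(k+1)H$ this gives $\|z_{k+1}-z_k\|\le J_k$ and $\|(y_{t'}^k)^\perp\|\le2^{-16}Y_k+2J_k$. Furthermore,
\[
\|y_{t'}^{k+1}-(y_{t'}^k)^\perp\|=\|\alpha_{t'}\psi(z_{k+1})-\alpha_{kH}\psi(z_k)\|\le4mL\alpha_0J_k+\tfrac18(\eta_k-\eta_{k+1})\sigma\le J_k.
\]
Consequently,
\begin{equation}\label{eq:Y}
Y_0\le\eta_0\sigma+J_0,\qquad Y_k\le2^{-16}Y_{k-1}+3J_{k-1}+J_k\quad(1\le k<n).
\end{equation}
For $t\in I_k$ we have $v_{t+1}=y_{t+1}^k-y_t^k$. So $\|v_t\|$ and $\|v_{t+1}\|$ are at most $2(Y_k+Y_{k-1})$, where $Y_{-1}=0$. Since $u_t=v_{t+1}-\xi_t$ and $\mu\le1/2$, Assumption~\ref{as:3} gives $\|\xi_t\|\le2\mu(\|v_{t+1}\|+\|v_t\|)+2\beta\alpha_t$. With \eqref{eq:e2}, this yields
\begin{equation}\label{eq:E}
E_k\le C\eta_kb_k+\mathcal O(\kappa)(\eta_k\gamma_k+Y_k+Y_{k-1}).
\end{equation}
Use the weighted norm $\wn X=(\sum_{k<n}X_k^2/\eta_k)^{1/2}$. Delaying a sequence by one index multiplies this norm by at most $\sqrt2$. Also $\sum_k(\eta_k-\eta_{k+1})^2/\eta_k\le\eta_0$. Hence \eqref{eq:Y} gives $\wn Y\le C(\sqrt{\eta_0}\,\sigma+\wn{\eta\gamma}+\wn E)$. Insert this into \eqref{eq:E} and move $\mathcal O(\kappa)\wn E$ to the left. Since $\wn{\eta b}^2+\eta_0\sigma^2\le C\mathcal E_T$, we obtain
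\begin{equation}\label{eq:Esum}
\sum_{k<n}\frac{E_k^2}{\eta_k}\le C\mathcal E_T+C\kappa^2\sum_{k<n}\eta_k\gamma_k^2.
\end{equation}

\emph{Step 3: descent.} Let $\eta_k'=\sum_{t\in I_k}\alpha_t\in[\eta_k/2,\eta_k]$. Taking means in \eqref{eq:lin} gives $\|z_{k+1}-z_k+\eta_k'\nabla F(z_k)\|\le E_k$. By \eqref{eq:desc}, $F(z_{k+1})\le F(z_k)-\eta_k\gamma_k^2/4+E_k^2/\eta_k$. Summing and using \eqref{eq:Esum}, we find an absolute constant $C_0$ such that
\begin{equation}\label{eq:sum}
F(z_n)+\frac18\sum_{k<n}\eta_k\gamma_k^2\le F(w^0)+C_0\mathcal E_T.
\end{equation}
Thus $z_n\in\Omega$, and by induction all the estimates hold with $n=T/H$. For $t\in I_k$ we have $\|w_t^\perp\|\le4S_k\le CmG\alpha_t$ and $\sqrt{Q_t}\le\gamma_k+2LS_k\le C(\gamma_k+b_k)$. Together with \eqref{eq:sum}, this proves \eqref{eq:main}.
\end{proof}

\begin{corollary}[Rate and non-ergodic convergence]\label{cor:rate}
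Run CD-DSL with $\beta=0$, $m\mu\le\kappa$ and $B\ge\Delta$.

(a) For every positive multiple $T$ of $H$, a suitable constant step gives
\begin{equation}\label{eq:rate}
\frac1T\sum_{t<T}Q_t\le C\Big(\frac{m\sigma L_\tau\Delta}T\Big)^{2/3}+\frac{Cm\big(\Delta(L+G^2/\tau)+\sigma^2\big)}T.
\end{equation}

(b) If $\alpha_t=\alpha_0(1+t/H)^{-\theta}$ with $\frac13<\theta\le1$ and $\alpha_0$ small enough, then $Q_t\to0$ and $\|w_t^\perp\|\to0$.
\end{corollary}
\begin{proof}
(a) Let $\kappa'=\min\{\kappa,1,1/(2C_0)\}$ and
\[
\alpha=\frac{\kappa'}m\min\Big\{\frac1{L+G^2/\tau},\ \frac\Delta{\sigma^2},\ \Big(\frac{m\Delta}{\sigma^2L_\tau^2T}\Big)^{1/3}\Big\}.
\]
Then \eqref{eq:step} holds and $\mathcal E_T\le2\kappa'\Delta\le B/C_0$. So \eqref{eq:main} is at most $C\Delta/(\alpha T)$, which gives \eqref{eq:rate}.

(b) For small $\alpha_0$, Theorem~\ref{thm:main} applies for all $T$ and $\sup_T\mathcal E_T<\infty$. Hence $\|w_t^\perp\|\to0$, and $\sum_k\eta_k\gamma_k^2<\infty$ by \eqref{eq:sum}. As $\sum_k\eta_k=\infty$, we have $\liminf\gamma_k=0$. Since $|\gamma_{k+1}-\gamma_k|\le96LG\eta_k$, each passage of $\gamma_k$ from above $2\epsilon$ to below $\epsilon$ adds at least $\epsilon^3/(96LG)$ to the finite sum. There are thus finitely many passages for each $\epsilon>0$. So $\gamma_k\to0$, and $\sqrt{Q_t}\le\gamma_k+2LS_k\to0$.
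\end{proof}

\begin{corollary}[Stochastic gradients]\label{cor:sto}
Run CD-DSL with $c_0=c_1=c_2=0$, $B=\infty$ and a constant step $\alpha$. Suppose that the gradients carry errors of norm at most $\beta$ which, given the past, have mean zero and are independent across devices. Put $\varsigma=\sigma+\beta$. Under \eqref{eq:step}, for every positive multiple $T$ of $H$,
\[
\frac1T\sum_{t<T}\mathbb EQ_t\le C\Big(\frac\Delta{\alpha T}+\alpha L\beta^2\sum_i\pi_i^2+\alpha^2m^2\varsigma^2\Big(L+\frac{\varsigma^2}\tau\Big)^2\Big).
\]
\end{corollary}
\begin{proof}
Let $\xi_t$ be $-\alpha$ times the gradient error, so that Assumption~\ref{as:3} holds with $\mu=0$. Step~1 above holds on every sample path. With $\eta=\alpha H$ and $b=\eta\varsigma(L+\varsigma^2/\tau)$, \eqref{eq:e} gives $\Phi(e)\le C\eta(b+\kappa\gamma_k)$. Now $z_{k+1}=z_k-\eta\nabla F(z_k)+\sum_{I_k}\bar e_t+\sum_{I_k}\bar\xi_t$. Given the history before the block, the last sum has mean zero and second moment at most $V=H\alpha^2\beta^2\sum_i\pi_i^2$. Smoothness and Young's inequality give
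\[
\mathbb EF(z_{k+1})\le\mathbb EF(z_k)-\tfrac\eta2\mathbb E\gamma_k^2+C\eta b^2+2LV.
\]
Sum over $k$ and use $\sqrt{Q_t}\le\gamma_k+2LS_k\le C(\gamma_k+b)$.
\end{proof}

The correction \eqref{eq:s} removes the first term of \eqref{eq:rate}.

\begin{theorem}[Convergence of corrected CD-DSL]\label{thm:corr}
Run corrected CD-DSL with $\beta=0$ and a constant step $\alpha$ that satisfies \eqref{eq:step} and $16m\alpha\sigma^2\le B$. Then
\[
\sum_{t=0}^\infty\Big(Q_t+\frac{\|w_t^\perp\|^2}{m^2\alpha^2}\Big)\le C\Big(\frac\Delta\alpha+m\sigma^2\Big).
\]
In particular, $Q_t\to0$ and $\|w_t^\perp\|\to0$. If $B\ge\Delta$ and $\alpha=\frac\kappa m\min\{(L+G^2/\tau)^{-1},\Delta/\sigma^2\}$, then for every $T\ge1$,
\[
\frac1T\sum_{t<T}Q_t=\mathcal O\Big(\frac{m(\Delta(L+G^2/\tau)+\sigma^2)}T\Big).
\]
\end{theorem}
\begin{proof}
Put $\eta=\alpha H$ and $o_k=w_{kH}^\perp$. Define $S_0=16\eta(\sigma+\gamma_0)$ and $S_{k+1}=S_k/2+16\eta\gamma_{k+1}$. As before, suppose that $z_0,\dots,z_{n-1}\in\Omega$. Then $S_k\le32\eta G$ for $k<n$. We claim that
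\begin{equation}\label{eq:inv2}
\|o_k\|\le\frac{S_k}{32},\qquad\eta\|q_k\|_*\le\frac{S_k}4,\qquad\eta\|Mq_k^\perp\|\le\frac{S_k}{80},\qquad\|v_{kH}\|\le16S_k.
\end{equation}
For $k=0$ this follows from \eqref{eq:star}. If it holds for some $k<n$, then Lemma~\ref{lem:block} applies with $S=S_k$ and $\Lambda\le2G$. So $d_j=e_{kH+j}+\xi_{kH+j}$, for $0\le j<H$, satisfies $\Phi(d)\le\mathcal O(\kappa)S_k$. Unrolling \eqref{eq:lin} gives
\[
\|o_{k+1}\|\le\|A^Ho_k\|+\eta\|Mq_k^\perp\|+2\Phi(d)\le\big(2^{-21}+\tfrac1{80}+\mathcal O(\kappa)\big)S_k\le\frac{S_k}{64}\le\frac{S_{k+1}}{32}.
\]
Also $\|v_{(k+1)H}\|\le4S_k\le8S_{k+1}$. Next, sum the increments $w_{t+1}-w_t$ given by \eqref{eq:lin} over the block and use \eqref{eq:s}. This gives
\begin{equation}\label{eq:q}
\eta q_{k+1}=w_{kH}-w_{(k+1)H}+D,\qquad D=\eta\big(g(z_{k+1})-g(z_k)\big)+\sum_{j<H}d_j.
\end{equation}
In $\sum_{l<H}\sum_{j<H}A^l|d_j|$, group the terms by the value of $l+j$. There are fewer than $2H$ groups. Each has norm at most $\Phi(d)$, because $A$ is stochastic. Hence $\|\sum_jd_j\|_*\le2\Phi(d)$, and $\|D\|_*\le2\eta LS_k+2\Phi(d)\le\mathcal O(\kappa)S_{k+1}$.

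By \eqref{eq:q}, $\eta q_{k+1}^\perp=o_k-o_{k+1}+D^\perp$, and $\|o_k-o_{k+1}\|\le3S_k/64\le3S_{k+1}/32$. So \eqref{eq:star} and $\eta\|\bar q_{k+1}\|=\eta\gamma_{k+1}\le S_{k+1}/16$ give
\[
\eta\|Mq_{k+1}^\perp\|\le\big(\tfrac3{256}+\mathcal O(\kappa)\big)S_{k+1}\le\frac{S_{k+1}}{80},\qquad
\eta\|q_{k+1}\|_*\le\big(\tfrac1{16}+\tfrac3{32}+\mathcal O(\kappa)\big)S_{k+1}\le\frac{S_{k+1}}4.
\]
This proves \eqref{eq:inv2} for $k+1$.

Taking means in \eqref{eq:lin} and applying \eqref{eq:desc} gives $F(z_{k+1})\le F(z_k)-\eta\gamma_k^2/2+C\kappa^2S_k^2/\eta$. The recursion for $S_k$ gives $\sum_{k<n}S_k^2\le C\eta^2(\sigma^2+\sum_{k<n}\gamma_k^2)$. Therefore
\[
F(z_n)+\frac\eta4\sum_{k<n}\gamma_k^2\le F(w^0)+\eta\sigma^2.
\]
Thus $z_n\in\Omega$, and these bounds hold for every $n$. It follows that $\sum_k(\gamma_k^2+S_k^2/\eta^2)\le C(\Delta/\eta+\sigma^2)$. Finally, $\sqrt{Q_t}\le\gamma_k+2LS_k$ and $\|w_t^\perp\|\le4S_k$ in each of the $H$ rounds of $I_k$.
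\end{proof}

\noindent\textbf{Remark.} For a constant step proportional to $\sqrt{K/T}$, as in~\cite{yao}, with $B=\infty$ and $T$ large, Theorem~\ref{thm:main} gives $\mathcal O(1/\sqrt{KT})+\mathcal O(K/T)+\mathcal O(\beta^2)$. The term $3\sigma^2$ is gone. The $\beta^2$ term, which also occurs in~\cite[Theorem~1]{yao}, is gone as well when $\max\{|c_2|,|c_0|+|c_1|\}\le\kappa/m$. For uniform $\pi$, Corollary~\ref{cor:sto} gives the same leading rate with noisy gradients.

Some condition on the initial models is unavoidable once the spectral gap of $P$ is no longer assumed. For two devices with equal base weights, no swarm terms and losses $\mp\sigma w$, the gap obeys $\delta_{t+1}=\delta_t-2\delta_t/(1+e^{\sigma\delta_t/\tau})+2\alpha\sigma$. For every $\alpha>0$, it diverges if $\delta_0$ is large enough.

\section{Worst-Case Results}
We test the upper bounds on explicit instances, on which the behavior of uncorrected CD-DSL can be proved.

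\subsection{Instance Settings}
Let $N=1$, $w^0=0$ and $c_0=c_1=c_2=0$. For $\epsilon>0$ and $R\ge0$, let $F_{\epsilon,R}$ be a function with derivative
\[
F_{\epsilon,R}'(w)=\min\{\epsilon,\max\{0,\epsilon+L(w+R)\}\}.
\]
It is convex and $L$-smooth, its derivative equals $\epsilon$ on $[-R,\infty)$, and its initial gap is $\epsilon R+\epsilon^2/(2L)$.

For $n\ge4$, the graph $\mathcal G_n$ has devices $\{1,2,3\}\times\{1,\dots,n\}$. Two devices are linked when they agree in at least one coordinate, and every link has base weight $1/(n+2)$. Thus $\pi$ is uniform, and \eqref{eq:P} is exactly the rule of~\cite{yao}. We call the first coordinate the \emph{group}.

This graph has $m=\Theta(n)$. For the upper bound, every entry of $A^2$ is at least $(n+2)^{-2}$, so two steps contract total variation by the factor $1-3n/(n+2)^2$. For the lower bound, the walk stays in its group for $t$ steps with probability $(n/(n+2))^t$, while the group has stationary mass $1/3$. Mean-zero functions of the group are eigenvectors of $A$ with eigenvalue $(n-1)/(n+2)$.

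\subsection{Lower Bounds and Comparison}
\begin{theorem}[Lower bound for every schedule]\label{thm:low}
Let $L,\sigma,\Delta,\tau>0$, $n\ge4$ and $0<\epsilon\le\min\{\sigma/10,\sqrt{L\Delta}\}$. There are losses on $\mathcal G_n$ that satisfy Assumptions~\ref{as:1} and~\ref{as:2} with $B=\infty$ and have the following property. For every sequence of steps $\alpha_t\ge0$, CD-DSL has
\[
Q_t=\epsilon^2\qquad\text{for all }t\le\frac{n\sigma^3\Delta}{320\,\tau\epsilon^3}.
\]
\end{theorem}
\begin{proof}
Take $F=F_{\epsilon,R}$ with $R=\Delta/(2\epsilon)$. Give group 1 the loss $F(w)-\sigma w$ and the other groups the loss $F(w)+\sigma w/2$. By symmetry, group 1 shares a model $x_t$ and the other devices share a model $y_t$. With $\delta_t=x_t-y_t$,
\[
x_{t+1}=x_t-p\delta_t+\alpha_t(\sigma-F'(x_t)),\qquad y_{t+1}=y_t+q\delta_t-\alpha_t(\sigma/2+F'(y_t)).
\]
Here $p=2/(ne^{\theta_1}+2)$ and $q=1/((n+1)e^{\theta_2}+1)$, where
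\[
\tau\theta_1=\sigma\delta_t-F(x_t)+F(y_t),\qquad\tau\theta_2=\sigma\delta_t/2+F(x_t)-F(y_t).
\]
Suppose that $\delta_t\ge0$ and put $s=\sigma\delta_t/\tau$. Then $\theta_1\ge0.9s$ and $0\le\theta_2\le0.6s$. So $p+q\le1$ and $\delta_{t+1}\ge0$, which shows that $\delta_t\ge0$ for all $t$. Using $a\le e^a-1\le ae^a$, we get
\[
\frac{2q}p-1\ge\frac{ne^{0.6s}(e^{0.3s}-1)-(e^{0.6s}-1)}{(n+1)e^{0.6s}+1}\ge\frac{0.3s(n-2)}{n+2}\ge\frac s{10}.
\]
Let $\rho=(\sigma+2\epsilon)/(3\sigma)$ and $\zeta_t=\rho x_t+(1-\rho)y_t\le x_t$. Since $\rho(\sigma-\epsilon)=(1-\rho)(\sigma/2+\epsilon)$, the gradient terms never decrease $\zeta_t$. Since $2\rho/(1-\rho)\le1+4\epsilon/\sigma$,
\[
\zeta_{t+1}-\zeta_t\ge\big((1-\rho)q-\rho p\big)\delta_t\ge(1-\rho)q\delta_t\Big(1-\frac{1+4\epsilon/\sigma}{1+s/10}\Big).
\]
The right side is nonnegative if $s\ge40\epsilon/\sigma$. Otherwise $\delta_t\le40\epsilon\tau/\sigma^2$, the last factor is at least $-4\epsilon/\sigma$, and $q\le1/n$. In both cases $\zeta_{t+1}-\zeta_t\ge-160\epsilon^2\tau/(n\sigma^3)$. Hence $x_t\ge\zeta_t\ge-R$ in the stated range of $t$, and there $F'(x_t)=\epsilon=\max|F'|$.
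\end{proof}

\begin{theorem}[Error floor above the step-size threshold]\label{thm:split}
Let $L,\sigma,\tau>0$, and let $A$ be any base matrix with an eigenvalue $\lambda\in(0,1)$. There are losses that satisfy Assumptions~\ref{as:1} and~\ref{as:2} with $B=\infty$, $\Delta=\sigma^2/(8L)$ and $G=3\sigma/2$ and have the following property. If $\alpha_t\sigma^2/\tau\ge4\log(1/\lambda)$ for all $t$, then CD-DSL has $Q_t=\sigma^2/4$ for all $t$.
\end{theorem}
\begin{proof}
Take a real $h\ne0$ with $Ah=\lambda h$. Then $\bar h=0$, so $h$ takes both signs. Scale it so that $U=\{i:h_i>0\}$ has $\pi(U)\le1/2$ and $\max_ih_i=1$. Let $F=F_{\sigma/2,0}$. Put $f_i(w)=F(w)-\sigma w$ on $U$, and $f_i(w)=F(w)+\sigma w\,\pi(U)/(1-\pi(U))$ elsewhere.

We use an exponential substitution of Cole--Hopf type. Let $\theta=\sigma/(2\tau)$, fix $i\in U$, and define probabilities $\tilde p_j\propto a_{ij}e^{\theta w_{j,t}}$. The ratio $p_{ij}/\tilde p_j$ is a nondecreasing function of $w_{j,t}$, because $-f_i'\ge\sigma/2$. Chebyshev's association inequality, followed by Jensen's inequality for $\sum_j\tilde p_je^{-\theta w_{j,t}}$, gives
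\[
\sum_jp_{ij}w_{j,t}\ge\sum_j\tilde p_jw_{j,t}\ge\frac1\theta\log\sum_ja_{ij}e^{\theta w_{j,t}}.
\]
The gradient step adds at least $\alpha_t\sigma/2$. Hence $e^{\theta w_{i,t+1}}\ge\lambda^{-1}\sum_ja_{ij}e^{\theta w_{j,t}}$ for $i\in U$. By induction, $e^{\theta w_{j,t}}\ge h_j$ for all $j$ and $t$, the inequality being trivial outside $U$. A device with $h_i=1$ therefore stays in $[0,\infty)$, where $F'=\sigma/2$.
\end{proof}

Theorem~\ref{thm:low} shows that the exponent $2/3$ in \eqref{eq:rate} is optimal for CD-DSL at every finite temperature. When $\tau\le\sigma^2/L$, we have $L_\tau\le2\sigma^2/\tau$. The leading terms of the two bounds then agree in all parameters: as $\epsilon\to0$, the worst-case number of rounds needed to reach $Q_t<\epsilon^2$ is
\[
\Theta\Big(\frac{m\sigma^3\Delta}{\tau\epsilon^3}\Big).
\]
Since zero steps are allowed, extra mixing rounds between gradient steps do not help. Corrected CD-DSL needs only $\mathcal O(\epsilon^{-2})$ rounds on the same instances.

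On $\mathcal G_n$ we can take $\log(1/\lambda)=\mathcal O(1/m)$. So Theorem~\ref{thm:split} shows that the condition $m\alpha_0G^2/\tau\le\kappa$ in Theorem~\ref{thm:main} is sharp up to an absolute constant. More generally, let $A$ be reversible with nonnegative spectrum, second eigenvalue $\lambda$ and $m\ge2$. The standard bound $\sum_j|(A^t)_{ij}-\pi_j|\le\lambda^t/\pi_{\min}$~\cite[Sec.~12.2]{levin} gives $\log(1/\lambda)\le2\log(2/\pi_{\min})/m$. On every such network, the condition is therefore sharp up to a factor $\mathcal O(\log(2/\pi_{\min}))$.

\section{Conclusion}
This paper shows that loss-dependent softmax mixing does not force a heterogeneity floor. Its effect on the leading term of the rate is to replace $L$ by $L+\sigma^2/\tau$, and no step-size schedule avoids the added cost. A local correction improves the rate to $\mathcal O(1/T)$ with the same messages. The absolute constants were not optimized. Exact convergence is proved for swarm coefficients of order $1/m$, and the largest admissible coefficients remain to be determined.

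\end{document}
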